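# Limits of Raster Scanning for the Delsarte-Goethals Frame on Separated Sparse Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Duarte, Jafarpour, and Calderbank found clustered vectors in the null space of the Delsarte-Goethals frame (DGF) and proposed new raster scannings, that is, column orderings, as a remedy. We ask how far any ordering can go toward making clusters the only cause of failure. We consider complex signals whose nonzero entries obey a minimum spacing that leaves room for $K$ of them. For a DGF with $N$ rows, fixed order, and fixed aspect ratio, the critical exponent is $3/4$. No raster scanning identifies all such signals once $K$ exceeds a constant times $N^{3/4}$. With high probability, a random raster scanning identifies all of them up to a constant times $N^{3/4}/\log N$, and its noise amplification is within a constant factor of the best possible. The logarithm is necessary for random scannings. The positive result holds for every matrix with $\mathcal C$ unit-norm columns and coherence $\mu$: for spacings of at least three, random ordering extends worst-case uniqueness from order $1/\mu$ to order $\mu^{-3/2}/\log\mathcal C$. For a DGF made of two unbiased bases, we also give a deterministic scanning that reaches order $N^{6/11}$. These guarantees concern identifiability and do not come with an efficient decoder.

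## I. Introduction

Compressive sensing (CS) seeks to recover a sparse vector $f\in\mathbb C^{\mathcal C}$ from $N<\mathcal C$ linear measurements $\Phi f$. The Delsarte-Goethals frame (DGF) [2] is a deterministic choice of $\Phi$ with small coherence and fast transforms. It recovers most signals of nearly linear sparsity, but it has null vectors with only $\mathcal O(\sqrt N)$ nonzero entries.

Duarte, Jafarpour, and Calderbank [1] asked which signals are the exceptions. They exhibited null vectors supported on two runs of adjacent columns. They then showed experimentally that image recovery improves under a random or an interleaved *raster scanning*, which changes the assignment of coefficients to columns. No guarantee is proved in [1] for either scanning. Its conclusion names refractory sparsity, where nonzero entries must keep a minimum distance, as a target for further designs.

Refractory signals are exactly the signals with no clusters, so they provide a worst-case test of the idea behind [1]. Can the columns of the DGF be ordered so that *every* cluster-free signal is identifiable, and up to what sparsity?

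Let $\Delta$ be the minimum spacing and put $K=\mathcal C/\Delta$, so that a signal has up to $\lceil K\rceil$ nonzero entries. Table I summarizes our answer.

| Raster scanning | All signals identifiable for | Identifiability fails for |
|---|---|---|
| Standard, or interleaved [1] | $K\lesssim\sqrt N$ (coherence bound) | $K\gtrsim\sqrt N\log N$ (Proposition 1) |
| Deterministic, two unbiased bases | $K\lesssim N^{6/11}$ (Theorem 4) | $K\gtrsim N^{3/4}$ (Theorem 1) |
| Random, with high probability | $K\lesssim N^{3/4}/\log N$ (Theorem 2) | $K\gtrsim N^{3/4}/\log N$ (Theorem 3) |
| Best possible | $K\lesssim N^{3/4}/\log N$ (Theorem 2) | $K\gtrsim N^{3/4}$ (Theorem 1) |

TABLE I. Identifiability of complex separated signals for a DGF of fixed order and aspect ratio. The symbols $\lesssim$ and $\gtrsim$ hide suitable constants.

In the same setting we determine the price of passing $\sqrt N$. For $\sqrt N\le K\lesssim N^{3/4}/\log N$, the least noise amplification over all scannings has order $K/\sqrt N$. In particular, no scanning gives a restricted isometry on these signals when $K\gg\sqrt N$, although a suitable scanning identifies all of them.

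Section II fixes notation and discusses earlier guarantees. Section III gives the limits that apply to every scanning, Section IV gives scannings that pass the coherence bound, and Section V lists what remains open. Proofs are in the appendices.

## II. Background and Related Work

### A. The Delsarte-Goethals Frame

Let $N=2^m$ and $R\ge2$, and take distinct matrices $P_1,\dots,P_R$ from the Delsarte-Goethals set $DG(m,r)$ of order $r$. We use only that these are binary symmetric $m\times m$ matrices with

$$\operatorname{rank}_{\mathbb F_2}(P_j+P_l)\ge m-2r\ge2\qquad(j\ne l),$$

so $m$ may have either parity. For $b\in\mathbb F_2^m$, define the unit vector

$$\varphi_{P,b}(x)=N^{-1/2}\,i^{\,xPx^\top+2bx^\top},\qquad x\in\mathbb F_2^m,$$

with the exponent computed modulo 4. For each $P$ these vectors form an orthonormal basis $\Gamma_P$. The DGF is $\Phi=[\Gamma_{P_1}\cdots\Gamma_{P_R}]$. It has $\mathcal C=RN$ columns and aspect ratio $R$. Its coherence, the largest modulus of an inner product between distinct columns, is at most $2^r/\sqrt N$. For fixed $r$, the number $\mathcal C$ is bounded by a polynomial in $N$. All logarithms are natural.

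### B. Separated Vectors and Raster Scannings

A raster scanning $\pi$ places the columns of $\Phi$ at the positions $0,\dots,\mathcal C-1$, giving a matrix $\Phi_\pi$. Read $b$ as a binary integer. The *standard* scanning puts $\varphi_{P_j,b}$ at position $(j-1)N+b$. The *interleaved* scanning of [1, Eq. (4)] puts it at position $Rb+j-1$.

Fix an integer $1\le\Delta\le\mathcal C$ and let $K=\mathcal C/\Delta$. A *window* is a set of $\Delta$ consecutive positions. A vector is *$\Delta$-separated* if it has at most one nonzero entry in every window. This is the refractory model of [3], also studied in [4].

A vector is a difference of two $\Delta$-separated vectors if and only if it has at most two nonzero entries in every window. For the "if" direction, assign its nonzero entries alternately to the two vectors. We call such a vector *thin*, and define

$$\sigma(\pi,\Delta)=\min\left\{\frac{\|\Phi_\pi h\|_2}{\|h\|_2}: h\ne0\text{ is thin}\right\}\le1.$$

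Thus $\sigma>0$ exactly when distinct $\Delta$-separated vectors have distinct measurements. The number $1/\sigma$ is the noise amplification. Under noise of norm at most $\varepsilon$, choosing the separated vector that best fits the measurements gives error at most $2\varepsilon/\sigma$, and no decoder can guarantee error below $\varepsilon/\sigma$.

Signals are complex throughout. Our positive results therefore cover real signals. The counterexamples can be taken real whenever two of the $P_j$ have the same diagonal, which includes the real-valued zero-diagonal DGF of [1, App. B].

### C. Earlier Recovery Guarantees

Coherence $\mu$ guarantees uniqueness for all signals with fewer than $(1+1/\mu)/2$ nonzero entries [5], [6]. Guarantees at nearly linear sparsity are known when the support or the amplitudes are random [7]–[11]. A union bound over supports cannot turn them into our worst-case statement. Under a random scanning of the DGF, any fixed set of at least $3\sqrt N$ positions supports a null vector with probability at least $\mathcal C^{-3\sqrt N}$, by (2) below. The number of separated supports is exponential in $K$.

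Separation also gives deterministic guarantees for Fourier and time-frequency dictionaries [12], [13]. There, correlations decay with the distance between atoms. We assume no such decay. For $r=0$, all columns from different bases of the DGF are equally correlated.

If the matrix can be redesigned, there are explicit restricted isometries beyond sparsity $\sqrt N$ [14], now reaching $N^{2/3-o(1)}$ [15]. Our question concerns a given matrix, of which only the order of the columns may change. We know of no earlier worst-case guarantee for separated signals that uses only coherence and improves on $1/\mu$ by a power.

## III. Null Vectors That Survive Every Raster Scanning

We start from a standard Gauss sum computation, included in Appendix A.

**Lemma 1.** *Let $P_1+P_2$ have rank $\rho$. There are an injective linear map $\alpha$ and an injective affine map $\beta$ from $\mathbb F_2^\rho$ to $\mathbb F_2^m$, and unimodular multiples $u_y$ of $\varphi_{P_1,\alpha(y)}$ and $v_z$ of $\varphi_{P_2,\beta(z)}$, such that*

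$$v_z=2^{-\rho/2}\sum_{y\in\mathbb F_2^\rho}(-1)^{yz^\top}u_y\qquad(z\in\mathbb F_2^\rho).\tag{1}$$

*If $P_1$ and $P_2$ have the same diagonal, the multipliers are $\pm1$.*

In words, any two bases of the DGF contain a copy of the dictionary of spikes and Walsh functions. Put $L=2^{\rho/2}$ and $d=\lfloor\rho/2\rfloor$, so that $2^{-r}\sqrt N\le L\le\sqrt N$. For a subspace $V\subseteq\mathbb F_2^\rho$ of dimension $d$ and $a,a'\in\mathbb F_2^\rho$, summing (1) gives

$$\sum_{z\in a'+V^\perp}(-1)^{az^\top}v_z=2^{\rho/2-d}\sum_{y\in a+V}(-1)^{(y+a)a'^\top}u_y.\tag{2}$$

This is the binary form of the Dirac comb identity [16], [17]. It defines a null vector $h=h_{V,a,a'}$ of $\Phi$ with

$$|\operatorname{supp}h|=2^d+2^{\rho-d}\le3L,\quad\|h\|_\infty\le\sqrt2,\quad\|h\|_2^2\ge2L,\quad\|h\|_1\ge2L.\tag{3}$$

The next theorem, proved in Appendix A, shows that no ordering can cluster all of these vectors tightly.

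**Theorem 1.** *For every DGF and every raster scanning $\pi$, the following hold.*

- *(a) If $3\Delta^2\le2^{-r}\sqrt N$, then $\sigma(\pi,\Delta)=0$.*
- *(b) For every $\Delta$, we have $\sigma(\pi,\Delta)\le2^{r+2}\Delta/\sqrt N$.*
- *(c) If $6\Delta\le2^{-r}\sqrt N$, then some $\Delta$-separated vector does not minimize the $\ell_1$ norm among the vectors with the same measurements.*

Part (a) says that identifiability is impossible for $K\ge\sqrt3\,2^{r/2}RN^{3/4}$. Part (c) says that, for fixed $r$ and $R$, no scanning takes basis pursuit beyond order $\sqrt N$ in the worst case. The two deterministic scannings of [1] lose identifiability itself near that point.

**Proposition 1.** *If $\pi$ is the standard or the interleaved scanning and $6m\Delta\le2^{-r}\sqrt N$, then $\sigma(\pi,\Delta)=0$.*

## IV. Raster Scannings That Pass the Coherence Bound

### A. Random Raster Scanning

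Our main result uses no property of the matrix other than its coherence. It is proved in Appendix B.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\Phi$ have $\mathcal C$ unit-norm columns and coherence at most $\mu\in(0,1]$. Suppose that $3\le\Delta\le\mathcal C$ and*

$$K=\frac{\mathcal C}{\Delta}\le\frac{c\,\mu^{-3/2}}{\log\mathcal C}.\tag{4}$$

*Then, with probability at least $1-\exp(-\log^2\mathcal C)$, a uniformly random scanning $\pi$ satisfies*

$$\sigma(\pi,\Delta)\ge c\min\{1,(\mu K)^{-1}\}.$$

In words, after one random ordering, *every* nonzero null vector contains a cluster of three nonzero entries within a window. For a DGF with fixed $r$, windows of length $\mathcal O(RN^{1/4}\log N)$ suffice.

The exponent comes from comparing two quantities. A fixed set of $j$ columns avoids such clusters with probability at most $\exp(-\Omega(j^3/K^2))$. On the other hand, the sets of large entries that must be examined at size $j$ come from a list of length $\exp(\mathcal O(\mu^3j^3\log^2\mathcal C))$. We build that list by Maurey's empirical method, whose use in CS is familiar from [18].

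Theorem 1(a) shows that the power $3/2$ in (4) cannot be raised, even if the ordering is tailored to the matrix. For random orderings, the logarithm is also necessary.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for each fixed $r$. If $\Phi$ is a DGF and $K\ge C_0N^{3/4}/\log N$, then a uniformly random scanning has $\sigma(\pi,\Delta)=0$ with probability tending to one as $m\to\infty$, uniformly in $R\ge2$.*

The proof, in Appendix C, is a second-moment argument over subspaces. That idea is due to Błasiok et al. [17], who applied it to randomly sampled rows of a Hadamard matrix. Theorems 2 and 3 locate the threshold of the random scanning within a constant factor, for fixed $r$ and every aspect ratio.

Since $\Delta/\sqrt N=R\sqrt N/K$ and the DGF has coherence at most $2^r/\sqrt N$, Theorems 1 and 2 immediately give the following.

**Corollary 1.** *Fix $r$ and $R\ge2$. There are constants $c',C'>0$, depending only on $r$ and $R$, such that the following hold for all large $m$. If $K\ge C'N^{3/4}$, then $\sigma(\pi,\Delta)=0$ for every $\pi$. If $K\le c'N^{3/4}/\log N$, then*

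$$c'\min\{1,\sqrt N/K\}\le\max_\pi\sigma(\pi,\Delta)\le C'\min\{1,\sqrt N/K\}.$$

### B. A Deterministic Raster Scanning for Two Bases

A deterministic scanning is preferred in [1] because it preserves the simple description of the DGF. For two unbiased bases, such a scanning can gain a power of $N$.

Let $R=2$. Choose an odd integer $k$ with $3\le k<m$, and put $q=2^k$ and $D=N/q$. Write each column label as $b=(x,t)$, where $x$ consists of the first $k$ bits and is identified linearly with an element of $\mathbb F_q$. Let $I_x$ be the set of $D$ columns of $\Gamma_{P_1}$ with prefix $x$. These sets are the dyadic column intervals of [1].

The map $\psi(x)=1/(x+1)$ permutes $\mathbb F_q\setminus\{0,1\}$. It satisfies $\psi^2(x)=1+1/x$ and $\psi^3(x)=x$, and it has no fixed points because $k$ is odd. Define the scanning $\pi_k$ as follows.

1. For each orbit of $\psi$ in turn, list $I_x,I_{\psi(x)},I_{\psi^2(x)}$ consecutively.
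2. List $I_0$ and $I_1$, followed by the columns of $\Gamma_{P_2}$.

**Theorem 4.** *Let $R=2$ and let $P_1+P_2$ be nonsingular. If $k\ge3$ is odd and $11k\le6m-10$, then $\sigma(\pi_k,3D)>0$. For $m\ge8$, the largest such $k$ gives $K=2q/3>N^{6/11}/12$.*

The proof is in Appendix D. It splits a Walsh spectrum into buckets, as in [19], and then applies Weil's bound.

## V. Conclusions and Further Work

For a DGF of fixed order and aspect ratio, reordering the columns raises the worst-case identifiability exponent for separated signals from $1/2$ to exactly $3/4$. The improvement costs a noise amplification of order $K/\sqrt N$, and basis pursuit cannot realize it.

Several questions remain open.

- For the best scanning, our bounds differ by a factor $\log N$, and by a further factor $R$ when the aspect ratio grows.
- The deterministic construction covers only two bases, stops at the exponent $6/11$, and has no quantitative noise bound.
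- The negative results do not cover real signals when the diagonals of the $P_j$ are all distinct.
- We give no efficient decoder for the new range.

## Appendix A: Proofs for Section III

### A. Proof of Lemma 1

Let $M=P_1+P_2$ over $\mathbb F_2$ and $Q(x)=x(P_2-P_1)x^\top\bmod4$. Then $Q(x+w)=Q(x)+Q(w)+2xMw^\top$, and

$$\varphi_{P_1,b}^*\varphi_{P_2,b'}=\kappa(b+b'),\qquad\kappa(\gamma):=\frac1N\sum_xi^{Q(x)}(-1)^{\gamma x^\top}.$$

Replacing $x$ by $x+w$ gives

$$\kappa(\gamma)=i^{Q(w)}(-1)^{\gamma w^\top}\kappa(\gamma+wM).\tag{5}$$

By Parseval's identity, $\sum_\gamma|\kappa(\gamma)|^2=1$. Fix $\gamma_0$ with $\kappa(\gamma_0)\ne0$. If also $\kappa(\gamma)\ne0$, then (5) shows that $(\gamma+\gamma_0)w^\top=0$ whenever $wM=0$. Hence $\kappa$ is supported on the translate by $\gamma_0$ of the row space of $M$. By (5) its modulus there is constant, and so equals $2^{-\rho/2}$.

Put $\theta(w)=i^{-Q(w)}(-1)^{\gamma_0w^\top}$. Equation (5) yields

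$$\kappa(\gamma_0+wM+w'M)=\kappa(\gamma_0)\theta(w)\theta(w')(-1)^{wMw'^\top}.$$

The form $wMw'^\top$ is nondegenerate on any complement $W$ of $\ker M$. Using dual bases, choose linear bijections $y\mapsto w_y$ and $z\mapsto w'_z$ from $\mathbb F_2^\rho$ to $W$ with $w_yMw_z'^\top=yz^\top$. Set $\alpha(y)=w_yM$, $\beta(z)=\gamma_0+w'_zM$, and

$$u_y=\theta(w_y)\varphi_{P_1,\alpha(y)},\qquad v_z=\frac{\varphi_{P_2,\beta(z)}}{2^{\rho/2}\kappa(\gamma_0)\theta(w'_z)}.$$

Expanding $v_z$ in $\Gamma_{P_1}$ gives (1). If the diagonals agree, then $Q$ is even, so $\theta$ and $\kappa$ are real. □

### B. Proof of Theorem 1

Choose $V,a,a'$ uniformly and independently, and let $h=h_{V,a,a'}$. Its support lies among the $2L^2$ columns in Lemma 1. Put $p=2^{-d}\le\sqrt2/L$.

Each of $a+V$ and $a'+V^\perp$ is a uniformly random affine subspace of density at most $p$. The affine group of $\mathbb F_2^\rho$ is 3-transitive. Hence each coset contains any $t\le3$ given distinct points with probability at most $p^t$. Given $V$, the two cosets are independent, and each contains a single given point with probability at most $p$. It follows that any $t\le3$ given distinct columns all belong to $\operatorname{supp}h$ with probability at most $p^t$.

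Let $T$ count the triples in $\operatorname{supp}h$ that fit in a window. Counting candidate triples by their leftmost column gives

$$\mathbb E\,T\le2L^2\binom{\Delta-1}{2}p^3<\frac{3\Delta^2}{L}.$$

*(a)* The hypothesis gives $\mathbb E\,T<1$. Some choice of $h$ therefore has $T=0$ and is a thin null vector.

*(b)* It suffices to prove $\sigma\le4\Delta/L$. Since $\sigma\le1$, we may assume $6\Delta^2\le L^2$. Choose $h$ with $T<3\Delta^2/L\le L/2$. Mark one entry in each counted triple, and let $e$ be the restriction of $h$ to the marked entries. Then $h-e$ is thin. By (3), $\|e\|_2^2\le2T$ and $\|h-e\|_2^2\ge2L-2T\ge L$. Because $e$ is supported on two orthonormal bases,

$$\|\Phi_\pi(h-e)\|_2^2=\|\Phi_\pi e\|_2^2\le2\|e\|_2^2\le4T.$$

Thus $\sigma^2\le4T/L\le12\Delta^2/L^2$.

*(c)* The expected number of pairs in $\operatorname{supp}h$ that fit in a window is at most $2L^2\Delta p^2\le4\Delta$. Choose $h$ with at most $4\Delta$ such pairs, mark one entry in each, and define $e$ as before. Then $f=h-e$ is $\Delta$-separated, and $\|e\|_1\le4\sqrt2\Delta<L$. By (3), $\|f\|_1>L$. The vector $-e$ has the same measurements as $f$ and a smaller $\ell_1$ norm. □

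### C. Proof of Proposition 1

The case $\Delta=1$ is immediate. Otherwise choose $u\ge1$ with $\Delta\le2^u<2\Delta$. In either scanning, two columns of one basis that share a window have integer labels differing by less than $\Delta$. Their first $m-u$ bits therefore represent equal or consecutive integers, and the binary sum of these prefixes has the form $0\cdots01\cdots1$. Hence the sum of the two labels in $\mathbb F_2^m$ belongs to a fixed set $\mathcal D$ of at most $m2^u<2m\Delta$ nonzero vectors.

Choose $V$ uniformly. A given nonzero vector lies in $V$ with probability at most $p$, and likewise for $V^\perp$. Since $2|\mathcal D|p<4\sqrt2\,m\Delta/L<1$, there is a $V$ for which neither $\alpha(V)$ nor $\beta(V^\perp)$ contains two labels whose sum is in $\mathcal D$. The restriction of $h_{V,0,0}$ to each of its two bases is then $\Delta$-separated, so this null vector is thin. □

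## Appendix B: Proof of Theorem 2

Throughout this appendix, vectors are indexed by the columns of $\Phi$ rather than by positions. Let $B=I-\Phi^*\Phi$, whose entries have modulus at most $\mu$. Fix $\lfloor K\rfloor$ disjoint windows, called *cells*. A cell is *crowded* by a set $X$ of columns if the scanning places at least three members of $X$ in it.

### A. Two Lemmas

The first lemma says that a fixed set is very likely to crowd many cells.

**Lemma 2.** *Let $\Delta\ge3$, and let $X$ be a fixed set of $\ell$ columns with $3\le\ell\le K/2$. With probability at least $1-\exp(-\ell^3/(4000K^2))$, the set $X$ crowds at least $\ell^3/(1000K^2)$ cells.*

*Proof.* We use $n(n-1)(n-2)\ge2n^3/9$ for $n\ge3$. A given cell contains exactly three members of $X$ with probability at least

$$\binom\Delta3\frac{\ell(\ell-1)(\ell-2)}{\mathcal C^3}\left(1-(\Delta-3)\frac{\ell-3}{\mathcal C-3}\right)\ge\frac1{243}\left(\frac\ell K\right)^3,$$

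since the last factor on the left is at least $1-\ell/K\ge1/2$. The number $Z$ of crowded cells thus has $\mathbb E\,Z\ge\ell^3/(500K^2)$.

The indicators of the positions occupied by $X$ form a uniformly permuted binary vector, and so are negatively associated. The same is true of increasing functions of disjoint sets of these indicators [20], in particular of the indicators that the cells are crowded. Chernoff's bound applies to negatively associated indicators [21], and gives $\Pr(Z\le\mathbb E\,Z/2)\le\exp(-\mathbb E\,Z/8)$. □

The second lemma is the usual application of Maurey's method.

**Lemma 3.** *For $0<\epsilon\le\mu$, there is a set $\mathcal G\subset\mathbb C^{\mathcal C}$ with $\log|\mathcal G|\le C_1(\mu/\epsilon)^2\log^2\mathcal C$ such that, whenever $\|h\|_1\le1$, some $g\in\mathcal G$ satisfies $\|Bh-g\|_\infty\le\epsilon$. Here $C_1$ is absolute.*

*Proof.* The vector $Bh$ is a convex combination of the $4\mathcal C$ vectors obtained by multiplying a column of $B$ by $\pm2$ or $\pm2i$. Average $t=\lceil32(\mu/\epsilon)^2\log(5\mathcal C)\rceil$ independent samples from this combination. By Hoeffding's inequality, the real or imaginary part of some coordinate differs from its mean by more than $\epsilon/2$ with probability at most $4\mathcal C\exp(-t\epsilon^2/(32\mu^2))<1$. Let $\mathcal G$ consist of all possible averages, of which there are at most $(4\mathcal C)^t$. □

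### B. The Good Event

A thin vector has at most $2\lceil K\rceil\le4K$ nonzero entries. If $K\le1/(8\mu)$, Gershgorin's theorem gives $\sigma^2\ge1/2$ for every scanning. Assume therefore that $K>1/(8\mu)$. Then (4) forces $\sqrt\mu<8c$. For small $c$, the integer $s=\lfloor1/(8\mu)\rfloor$ satisfies

$$s\ge24,\qquad\frac1{16\mu}\le s<K.$$

For each integer $j$ with $s<j\le4K$, define the threshold

$$\tau_j=\frac{\sqrt s}{8j^{3/2}}+\frac1{16K}.$$

Since $\sum_{j>s}j^{-3/2}\le2/\sqrt s$, we have

$$\sum_{s<j\le4K}\tau_j\le\frac12.\tag{6}$$

Also $\tau_j\le3/(16s)\le3\mu$, so Lemma 3 applies with $\epsilon=\tau_j/8$. Call the resulting set $\mathcal G_j$. Since $\tau_j^{-2}\le64j^3/s\le1024\mu j^3$, we have

$$\log|\mathcal G_j|\le C_2(\mu j)^3\log^2\mathcal C$$

for an absolute constant $C_2$. For $g\in\mathcal G_j$, let $X_{j,g}=\{n:|g_n|\ge\tau_j/2\}$. These sets do not depend on the scanning.

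Put $c_1=16^{-3}/1000$. Let $\mathcal E$ be the event that every $X_{j,g}$ of size at least $j/2$ crowds at least $c_1j^3/K^2$ cells. Apply Lemma 2 to a fixed subset of each such set of size $\ell=\lfloor j/8\rfloor$. This is allowed because $3\le\ell\le K/2$, and we have $\ell\ge j/16$. Using (4),

$$\Pr(\mathcal E^c)\le\sum_j|\mathcal G_j|\,e^{-c_1j^3/(4K^2)}\le\sum_j\exp\left(-\Big(\frac{c_1}{4c^2}-C_2\Big)(\mu j)^3\log^2\mathcal C\right).$$

There are at most $4\mathcal C$ terms, and each has $\mu j>1/8$. For sufficiently small $c$, the sum is at most $\exp(-\log^2\mathcal C)$.

### C. The Lower Bound on the Good Event

Assume $\mathcal E$, and let $h$ be thin with $\|h\|_1=1$. Put

$$\eta=\|\Phi h\|_2,\qquad z=\Phi^*\Phi h=h-Bh.$$

Gershgorin's theorem gives

$$\|z_J\|_2^2\le(1+s\mu)\eta^2\le2\eta^2\qquad\text{whenever }|J|\le s.\tag{7}$$

We claim that, for an absolute constant $c_2>0$,

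$$\eta^2\ge c_2\,s/K^2.\tag{8}$$

Suppose first that the set $S$ of the $s$ largest entries of $h$ has $\|h_S\|_1\ge1/2$. Since $\|Bh\|_\infty\le\mu$, we get $\|z_S\|_1\ge1/2-s\mu\ge3/8$. By (7) and Cauchy-Schwarz, $2\eta^2\ge9/(64s)$. This implies (8), because $s<K$.

Otherwise, (6) provides an index $j\in(s,4K]$ such that the $j$ largest entries of $h$ all have modulus greater than $\tau_j$. Let $J=\{n:|z_n|\ge\tau_j/4\}$. We show that

$$|J|\ge c_1j^3/K^2.\tag{9}$$

If $|J|\ge j/2$, this follows from $j\le4K$. If $|J|<j/2$, choose $g\in\mathcal G_j$ with $\|Bh-g\|_\infty\le\tau_j/8$. At least $j/2$ indices $n\notin J$ have $|h_n|>\tau_j$, and each of them satisfies

$$|g_n|\ge|h_n|-|z_n|-\tau_j/8>\tau_j/2.$$

Hence $|X_{j,g}|\ge j/2$, and $X_{j,g}$ crowds at least $c_1j^3/K^2$ cells. Since $h$ is thin, each crowded cell contains some $n\in X_{j,g}$ with $h_n=0$. At that index,

$$|z_n|=|(Bh)_n|\ge\tau_j/2-\tau_j/8>\tau_j/4,$$

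so $n\in J$. The cells are disjoint, which proves (9).

Now apply (7) to $\min\{s,|J|\}$ members of $J$. Using the two terms of $\tau_j$ separately gives

$$2\eta^2\ge\frac{\tau_j^2}{16}\min\left\{s,\frac{c_1j^3}{K^2}\right\}\ge\frac1{16}\min\left\{\frac1{256},\frac{c_1}{64}\right\}\frac s{K^2}.$$

This proves (8). Finally, $|h^*Bh|\le\mu\|h\|_1^2=\mu$, so

$$\|h\|_2^2=\eta^2+h^*Bh\le\eta^2+\mu\le\eta^2\left(1+\frac{16\mu^2K^2}{c_2}\right).$$

The theorem follows after decreasing $c$ if necessary. □

## Appendix C: Proof of Theorem 3

Put $K_0=C_0N^{3/4}/\log N$ and $\delta=4/K_0$, and assume that $m$ is large. Generate the scanning by giving each column an independent uniform mark in $[0,1]$ and sorting the marks.

*From marks to windows.* Divide $[0,1]$ into intervals of length $\delta/2$, ignoring any remainder. Each receives $2\mathcal C/K_0\ge\max\{2\Delta,N^{1/4}\}$ marks on average. By Chernoff's bound, with probability $1-o(1)$ each receives at least $\Delta$ marks. On that event, columns in a common window have marks within $\delta$ of each other.

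Call a set of columns *good* if no three of its marks lie in an interval of length $\delta$. It now suffices to show that, with probability $1-o(1)$, some null vector has a good support.

*One support.* Let $p_n$ be the probability that a set of $n$ columns is good, and let $n_0=2^d+2^{\rho-d}\le3\sqrt N$. Note that $n_0\delta\to0$.

We use the following form of the Lovász local lemma [22]. If each of $M$ events is independent of the collection of all but at most $\nu$ of the others, and has probability at most $x(1-x)^\nu$ with $0\le x<1$, then none occurs with probability at least $(1-x)^M$.

A triple of marks fits in an interval of length $\delta$ with probability at most $3\delta^2$, and it intersects at most $3n_0^2/2$ other triples. Taking $x=6\delta^2$ gives

$$p_{n_0}\ge\exp(-2n_0^3\delta^2)\ge\exp(-864\,C_0^{-2}\log^2N).\tag{10}$$

Adding a mark farther than $\delta$ from all earlier marks preserves goodness, so

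$$p_{n+1}\ge(1-2n\delta)\,p_n.\tag{11}$$

*Many nearly disjoint supports.* For $1\le t\le d\le n$, there are $2^{n(d-t+1)}$ binary $d\times n$ matrices whose pairwise differences have rank at least $t$ [23]. Apply this with $n=\rho-d$ and $t=d-e$, where $e=\lfloor m/8\rfloor$. Since $\rho\ge m/2$ for large $m$, we obtain a family $\mathcal A$ of at least $2^{m^2/32}$ matrices.

For $A\in\mathcal A$, let $V_A=\{(v,vA):v\in\mathbb F_2^d\}$ and let $S_A$ be the support of $h_{V_A,0,0}$. It has size $n_0$. For $A\ne A'$,

$$\dim(V_A\cap V_{A'})\le e,\qquad\dim(V_A^\perp\cap V_{A'}^\perp)\le\rho-2d+e\le e+1.$$

Hence $j=|S_A\cap S_{A'}|\le3N^{1/8}$. The marks on $S_A$ and on $S_{A'}\setminus S_A$ are independent. By (11), both supports are good with probability at most

$$p_{n_0}p_{n_0-j}\le p_{n_0}^2(1-2n_0\delta)^{-j}=(1+o(1))\,p_{n_0}^2,$$

because $jn_0\delta=\mathcal O(N^{-1/8}\log N)$.

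Let $Z$ count the matrices $A\in\mathcal A$ for which $S_A$ is good. By (10), $\mathbb E\,Z=|\mathcal A|p_{n_0}\to\infty$ if $C_0$ is a sufficiently large absolute constant. Chebyshev's inequality now gives $\Pr(Z=0)\le1/\mathbb E\,Z+o(1)\to0$. □

## Appendix D: Proof of Theorem 4

Let $\chi(x)=(-1)^{\operatorname{Tr}x}$ on $\mathbb F_q$. We use Weil's bound in the following form [24]. If a rational function $\lambda$ over $\mathbb F_q$ has exactly $w\ge1$ poles on the projective line, all simple and $\mathbb F_q$-rational, then the sum of $\chi(\lambda(x))$ over the other points of $\mathbb P^1(\mathbb F_q)$ has modulus at most $(2w-2)\sqrt q$.

For $(a_1,a_2,a_3)\ne0$, the function $a_1x+a_2\psi(x)+a_3\psi^2(x)$ has between one and three poles, all simple and contained in $\{\infty,1,0\}$. Consequently

$$\Big|\sum_{x\in\mathbb F_q\setminus\{0,1\}}\chi\big(a_1x+a_2\psi(x)+a_3\psi^2(x)\big)\Big|\le(2w-2)\sqrt q+3-w\le4\sqrt q.\tag{12}$$

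Suppose that $h=(h_1,h_2)$ is a nonzero null vector that is thin for $\Delta=3D$, where $h_1$ and $h_2$ are its coefficients in the two bases. Then $h_1\ne0$. The second basis is covered by $\lceil q/3\rceil$ windows, so $h_2$ has at most $2\lceil q/3\rceil\le q$ nonzero entries. By Lemma 1 with $\rho=m$, there is a function $F$ on $\mathbb F_2^m$ with $|F(b)|=|h_1(b)|$ that is a linear combination of at most $q$ Walsh characters.

Group these characters by their dependence on the last $m-k$ bits:

$$F(x,t)=\sum_{\xi\in\mathbb F_2^{m-k}}g_\xi(x)(-1)^{\xi t^\top}.$$

Here $g_\xi$ is a combination of $s_\xi$ additive characters of $\mathbb F_q$, and $\sum_\xi s_\xi\le q$.

Choose $x_0$ with $F(x_0,\cdot)\ne0$. Since $I_{x_0}$ lies in a window, this function has one or two nonzero values. Its Walsh transform $\xi\mapsto g_\xi(x_0)$ is therefore nonzero at no fewer than $D/2$ points. Hence some nonzero $g=g_\xi$ is a combination of

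$$s\le2q/D=2q^2/N$$

characters. Multiplying $g$ by a character and a nonzero scalar does not change its zeros. We may thus assume that

$$g(x)=\sum_{a\in S}c_a\chi(ax),\qquad|S|=s,\quad0\in S,\quad c_0=1,\quad|c_a|\le1.$$

If $g(x)\ne0$, then $h$ has a nonzero entry in $I_x$. The three intervals of each orbit fill one window, and $h$ is thin. Therefore

$$g(x)\,g(\psi(x))\,g(\psi^2(x))=0\qquad\text{for all }x\ne0,1.$$

Sum this identity over $x$ and expand the product. The term $(a_1,a_2,a_3)=0$ contributes $q-2$, and (12) bounds each of the other $s^3-1$ terms. Thus $q-2\le4\sqrt q\,(s^3-1)$, which gives

$$\sqrt q<4s^3\le32q^6/N^3.$$

This says that $11k>6m-10$, a contradiction. Hence $\sigma(\pi_k,3D)>0$.

For $m\ge8$ an admissible $k$ exists, and the largest one satisfies $11(k+2)>6m-10$. Then $q>N^{6/11}/8$, and $K=2N/(3D)=2q/3>N^{6/11}/12$. □

## References

[1] M. F. Duarte, S. Jafarpour, and A. R. Calderbank, "Performance of the Delsarte-Goethals frame on clustered sparse vectors," *IEEE Trans. Signal Processing*, 2013.

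[2] R. Calderbank and S. Jafarpour, "Reed-Muller sensing matrices and the Lasso," in *Sequences and Their Applications (SETA)*, 2010.

[3] C. Hegde, M. F. Duarte, and V. Cevher, "Compressive sensing recovery of spike trains using a structured sparsity model," in *SPARS*, 2009.

[4] S. Foucart, M. F. Minner, and T. Needham, "Sparse disjointed recovery from noninflating measurements," *Appl. Comput. Harmonic Analysis*, 2015.

[5] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, 2003.

[6] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Info. Theory*, 2003.

[7] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmonic Analysis*, 2008.

[8] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Selected Topics in Signal Processing*, 2010.

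[9] J. A. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," arXiv:1003.0415, 2010.

[10] P. Kuppinger, G. Durisi, and H. Bölcskei, "Uncertainty relations and sparse signal recovery for pairs of general signal sets," arXiv:1102.0522, 2011.

[11] A. Barg, A. Mazumdar, and R. Wang, "Random subdictionaries and coherence conditions for sparse signal recovery," arXiv:1303.1847, 2013.

[12] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, 1992.

[13] L. Borup, R. Gribonval, and M. Nielsen, "Beyond coherence: Recovering structured time-frequency representations," Aalborg University Research Report R-2007-21, 2007.

[14] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, 2011.

[15] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

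[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, 1989.

[17] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135, 2019.

[18] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[19] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," *SIAM J. Computing*, 1993.

[20] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, 1983.

[21] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.

[22] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Lemma 5.1.1.

[23] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, 1978.

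[24] C. J. Moreno and O. Moreno, "Exponential sums and Goppa codes: I," *Proc. Amer. Math. Soc.*, 1991.
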